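# Maximum Entropy Exploration Without the Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The EVE iteration of Adamczyk, Kamoski and Kulkarni computes maximum entropy exploration policies from a transition model, with no rollouts. Its convergence theorem assumes deterministic, aperiodic dynamics and an inverse temperature $\beta\ge1$, and states a rate in terms of the mixing of the prior policy. We show that this rate is incorrect and determine the exact one. Our theorem covers stochastic dynamics and, with a smaller step where needed, periodic dynamics and every $\beta>0$, with an explicit linear rate from any initialization. The exact rate is governed by a spectral gap, which can be exponentially small in the number $n$ of states, even with three deterministic actions and a uniform prior. We then remove this dependence with an update that has the same fixed point and computes one eigenvector per step. For deterministic dynamics and all $\beta\ge1$, each step multiplies the dual error by at most $1-2/n^2$, whatever the prior and the starting point. At $\beta=\infty$ the update solves the un-regularized problem without an outer loop, and its worst-case factor is exactly $\cos(\pi/n)$.

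## 1 Introduction

An agent that has no reward to pursue can still prepare for later tasks by visiting its environment as evenly as possible. Hazan et al. (2019) formalized this goal as maximizing the entropy of the visitation distribution. That distribution depends on the policy being optimized, so a basic question remains even when the dynamics are known: *How many updates does it take to compute the best exploration policy?*

Adamczyk et al. (2026) reduced a regularized form of the problem to a fixed-point iteration, EVE, which compares the flow leaving each state-action pair with the flow entering it. Their main theorem asserts linear convergence for deterministic, irreducible, aperiodic dynamics when $\beta\ge1$, at a rate determined by a power of the prior's transition matrix. Their proof substitutes this matrix power into the update. The resulting map is different from an iterate of the update, and the stated rate already fails with two states.

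We first prove a corrected and more general theorem. It extends EVE to stochastic dynamics with no additional loop, identifies the exact asymptotic rate, and gives global bounds with explicit constants. We then show that EVE can need exponentially many steps to halve its error. The cause is a bottleneck that the optimal policy itself creates.

A polynomial rate therefore requires a different update. We obtain one by replacing the incoming flow with the stationary eigenvector of the current policy. For deterministic dynamics, the contraction factor then depends only on $\beta$ and on the length of the longest cycle in the environment.

Section 2 sets up the problem, Section 3 states the results, and Section 4 gives examples showing their limits. We then compare with earlier work. Proofs are in Appendix A.

## 2 Background

Let $\mathcal S$ and $\mathcal A$ be finite, with $n=|\mathcal S|\ge2$ and $N=|\mathcal S||\mathcal A|$. The dynamics $p(s'|s,a)$ may be stochastic. We write $PV(s,a)=\sum_{s'}p(s'|s,a)V(s')$, and regard functions of the state as functions of the state-action pair. Products, quotients and powers of vectors are entrywise, and $\hat x=x/\sum_i x_i$.

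Fix a prior policy $\pi_0$ with smallest entry $\pi_{\min}>0$. We call the dynamics irreducible, or aperiodic, if the chain induced by $\pi_0$ is. **We assume irreducibility throughout.** Every positive policy $\pi$ then has a state transition matrix $P^\pi$ with a unique stationary distribution $\nu_\pi>0$. Put $d_\pi(s,a)=\nu_\pi(s)\pi(a|s)$.

Let $\mathcal D$ be the set of all stationary state-action distributions. These are the distributions $d$ with $\mathbb E_d[Pg-g]=0$ for every $g\in\mathbb R^{\mathcal S}$. Writing $d=\nu_d\pi_d$, the objective at inverse temperature $\beta\in(0,\infty]$ is

$$
J^*=\max_{d\in\mathcal D}J(d),\qquad J(d)=\mathbb H(d)-\beta^{-1}\,\mathbb E_d\log\frac{\pi_d}{\pi_0}. \tag{1}
$$

Here $\mathbb H$ is Shannon entropy, so $0\le J^*\le\log N$. The maximizer $d^*=\nu^*\pi^*$ is unique and positive (Lemma 2). The case $\beta=\infty$ is the un-regularized problem.

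Let $F_0(i,j)$ be the probability of moving from pair $i$ to pair $j$ under the prior. For deterministic dynamics, EVE is the update

$$
u_j\leftarrow\left(\frac{(F_0u)_j^{1/\beta}}{\sum_iF_0(i,j)\,u_i^{-1/\beta}\,(F_0u)_i^{(1-\beta)/\beta}}\right)^{\beta/(1+\beta)}. \tag{2}
$$

It is derived from the tilted-matrix eigenvector equations of Arriojas et al. (2023). Errors are measured in Hilbert's projective metric $d_H(u,u')=\operatorname{sp}(\log u-\log u')$, where $\operatorname{sp}(x)=\max x-\min x$. The rate stated by Adamczyk et al. is $\kappa(F_0^m)^{1/m}$, where $m$ is the index of primitivity and $\kappa$ is the projective diameter.

Our bounds use the diameter $D$, the maximum over ordered pairs of states of the least expected travel time from one to the other. For deterministic dynamics, $D\le n-1$. We also set

$$
b=\frac{\beta}{1+\beta}\in(0,1],\qquad L=\log N+\beta^{-1}\log\frac1{\pi_{\min}}.
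$$

Value functions, and fixed points of maps acting on them, are understood up to an additive constant.

## 3 Results

Both of our updates compare two distributions. One is the visitation distribution that a value function predicts, and the other is what the associated policy makes of that prediction. EVE applies the policy for one step. Our second update uses its steady state.

### 3.1 Self-Consistent Solution for Stochastic Dynamics

Let $\beta<\infty$ and $q=\beta^{-1}\log u$. Define

$$
V_q(s)=\frac1\beta\log\sum_a\pi_0(a|s)e^{\beta q(s,a)},\qquad
\pi_q=\pi_0e^{\beta(q-V_q)},\qquad
w_q=e^{PV_q-q}. \tag{3}
$$

Let $F_q$ be the state-action transition matrix of $\pi_q$. For a step size $\eta>0$, put

$$
\boxed{\ \mathcal Tq=q+\eta\log\frac{w_q}{w_qF_q}\ } \tag{4}
$$

For deterministic dynamics and $\eta=1/(1+\beta)$, this is exactly Equation (2); see Appendix A.1. For stochastic dynamics it still needs only a sum over successors and a sum over predecessors.

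We measure progress by

$$
\Phi(q)=\sum_{s,a}w_q(s,a),\qquad \Delta(q)=\log\Phi(q)-J^*.
$$

Lemma 2 shows that $\Delta(q)\ge D_{\rm KL}(d^*\|\hat w_q)$.

To describe the rate, let $F$ be the state-action transition matrix of $\pi^*$, and let $\Pi\xi(s)=\sum_a\pi^*(a|s)\xi(s,a)$. With adjoints taken in $L^2(d^*)$, set

$$
G=(I-F)^\dagger(I-F)+\beta(I-\Pi).
$$

This operator is positive semidefinite, and its kernel consists of the constants. Denote its eigenvalues by $0=\sigma_1<\sigma_2\le\dots\le\sigma_N$.

> **Theorem 1 (Convergence of EVE).** Let $0<\beta<\infty$ and $0<\eta\le\min\{1/2,1/\beta\}$. If $\eta=1/2$, assume also that the dynamics are aperiodic. Then $\mathcal T$ has a unique fixed point $q^*$, and $\pi_{q^*}=\pi^*$. Write $q_k=\mathcal T^kq_0$, $u_k=e^{\beta q_k}$ and $u^*=e^{\beta q^*}$.
>
> **(i)** For every $q_0$,
> $$\limsup_{k\to\infty}d_H(u_k,u^*)^{1/k}\le\rho:=\max_{j\ge2}|1-\eta\sigma_j|<1,$$
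> and the limit superior equals $\rho$ for some $q_0$.
>
> **(ii)** Suppose $\eta<1/2$. Put $c=\min\{\eta,1-2\eta\}$, $R=2(D+1)(L+\operatorname{sp}(q_0))$ and $K=10R^2+8(8+\beta)R/\sigma_2$. For all $k\ge1$,
> $$\Delta(q_k)\le\min\Big\{\frac{R^2}{ck},\ \Big(1-\frac cK\Big)^k\Delta(q_0)\Big\},\qquad d_H(u_k,u^*)^2\le\beta^2Ke^{(D+1)L}\Delta(q_k).$$
>
> **(iii)** The gap satisfies $\sigma_2\ge2b\,(D+2)^{-2}e^{-(D+1)L}$.

The original step $\eta=1/(1+\beta)$ is admissible precisely when $\beta\ge1$. Theorem 1 thus covers every case considered by Adamczyk et al., and for $\beta>1$ it does not need aperiodicity. For $\beta\le1$, the choice $\eta=1/3$ works in every irreducible environment.

The exponential in part (iii) cannot be replaced by a polynomial.

> **Theorem 2 (EVE can be exponentially slow).** For every even $n\ge6$ there is a deterministic, irreducible, aperiodic environment with $n$ states, three actions and a uniform prior such that
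> $$\rho\ge1-6\cdot2^{-n/4}$$
> for all $\beta$ and $\eta$ allowed in Theorem 1. The Lipschitz constant of $\mathcal T^k$ in the projective metric is at least $\rho^k$. Halving the error therefore takes $\Omega(2^{n/4})$ steps in the worst case.

### 3.2 The Full Eigenvector Update

We now allow $\beta=\infty$ and work with state values $V\in\mathbb R^{\mathcal S}$. Define

$$
\mu_V(s)=\Big(\sum_a\pi_0(a|s)^{1-b}e^{b(PV-V)(s,a)}\Big)^{1/b},\qquad
\pi_V=\frac{\pi_0^{1-b}e^{b(PV-V)}}{\mu_V^{\,b}},\qquad
\Psi(V)=\sum_s\mu_V(s). \tag{5}
$$

The function $\log\Psi$ is the convex dual of (1), as in Grytskyy et al. (2023). The minimum of $\Psi$ is $\Psi^*=e^{J^*}$.

For finite $\beta$, the two parametrizations are linked by $q_V=V+\beta^{-1}\log(\pi_V/\pi_0)$. At $q=q_V$, the ratio in Equation (4) equals $\mu_V/(\mu_VP^{\pi_V})$. Its denominator is one step of the power method for the stationary eigenvector. We use the eigenvector itself:

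$$
\boxed{\ \mathcal RV=V+\frac12\log\frac{\mu_V}{\nu_{\pi_V}}\ } \tag{6}
$$

Each step solves one $n\times n$ linear system built from the model. No trajectories or line searches are needed.

The rate involves a constant $\lambda$ that depends only on the dynamics:

$$
\lambda=1-\cos\frac\pi\ell\ \ge\ \frac4{n^2}\quad\text{(deterministic dynamics)},\qquad
\lambda=\frac1{2\tau^2}\quad\text{(otherwise)}. \tag{7}
$$

Here $\ell\in[2,n]$ is the length of the longest simple cycle in the state graph. The number $\tau$ is the largest expected time that a deterministic policy takes to travel between two states of one of its recurrent classes. The algorithm does not need to know either quantity.

> **Theorem 3 (Convergence without the spectral gap).** Let $0<\beta\le\infty$; the dynamics may be periodic. Then $\mathcal R$ has a unique fixed point $V^*$. It satisfies $\pi_{V^*}=\pi^*$ and, for finite $\beta$, $q_{V^*}=q^*$.
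>
> **(i)** For every prior and every $V$,
> $$\Psi(\mathcal RV)-\Psi^*\le(1-b\lambda)\,\big(\Psi(V)-\Psi^*\big).$$
>
> **(ii)** Let $0<\varepsilon\le1$ and $V=\mathcal R^k0$, where
> $$k\ge\frac{(D+2)L+\log(3/\varepsilon^2)}{b\lambda}.$$
> Then $\|\log(\pi_V/\pi^*)\|_\infty\le\varepsilon$ and $J^*-J(d_{\pi_V})\le2n^2\varepsilon^2$. For finite $\beta$, also $d_H(e^{\beta q_V},u^*)\le5(1+\beta)D\varepsilon$.
>
> **(iii)** On the directed $n$-cycle with one action, the smallest valid factor in (i) is $\cos(\pi/n)$.

For deterministic dynamics and $\beta\ge1$, the factor in (i) is at most $1-2/n^2$. Hence $O(n^3L+n^2\log(1/\varepsilon))$ steps recover every action probability to relative accuracy $O(\varepsilon)$. This includes the environments of Theorem 2. By (iii), the worst-case factor over deterministic $n$-state environments is exact at $\beta=\infty$. For all $\beta\ge1$, its distance from one is optimal for this update up to a factor of two.

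The proof splits the current steady state into cycles, or into recurrent classes in the stochastic case. On each piece, the remaining error is bounded by a difference between an arithmetic and a geometric mean, while the progress is bounded below by a Dirichlet form. We compare these two quantities piece by piece. The weights of the pieces, which may be exponentially small, never enter the comparison.

### 3.3 The Un-regularized Objective

At $\beta=\infty$ the prior disappears from Equation (5), and Theorem 3 applies directly to the steady-state entropy. The resulting algorithm has a single loop.

> **Algorithm 1 (Full eigenvector update, $\beta=\infty$).**
> **Input:** dynamics $p$ and a number of steps $k$. Set $V=0$ and repeat $k$ times:
> 1. Set $\mu(s)\leftarrow\sum_ae^{PV(s,a)-V(s)}$ and $\pi(a|s)\leftarrow e^{PV(s,a)-V(s)}/\mu(s)$.
> 2. Solve $\nu P^\pi=\nu$ with $\sum_s\nu(s)=1$.
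> 3. Set $V\leftarrow V+\frac12\log(\mu/\nu)$.
>
> **Output:** the policy $\pi(a|s)\propto e^{PV(s,a)}$.

When linear solves are too costly, one can combine Equation (4) with posterior policy iteration (PPI; Rawlik et al., 2012). PPI takes $\pi_{k+1}$ to be the optimal policy for the prior $\pi_k$. Adamczyk et al. show that this never decreases the entropy. Our duality identity also gives a rate, including for stochastic dynamics.

> **Proposition 4 (Convergence of PPI).** Let $0<\beta<\infty$ and $\mathbb H^*=\max_{\mathcal D}\mathbb H$. With exact inner solutions, for all $k\ge0$,
> $$\mathbb H^*-\mathbb H(d_{\pi_{k+1}})\le\frac{\log(1/\pi_{\min})}{\beta(1+\beta)^k}.$$

## 4 Examples

The following environments are deterministic, irreducible and aperiodic. Each has a uniform prior.

**The prior's mixing does not give the rate.** Let $\mathcal S=\mathcal A=\{-1,1\}$, where action $a$ leads to state $a$. All entries of $F_0^2$ equal $1/4$. Thus $m=2$ and $\kappa(F_0^2)=0$, and the rate stated by Adamczyk et al. is zero. It remains zero if $\kappa$ is read as Birkhoff's contraction coefficient. Now take $\beta=1$ and $u(s,a)=e^{t(s+a)}$. Equation (2) returns

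$$
\left(\frac{e^{ta}\cosh t}{e^{-ts}\cosh t}\right)^{1/2}=e^{t(s+a)/2}.
$$

The distance to $u^*=1$ is exactly halved at every step, so the rate is not zero.

**The step restriction $\eta\le1/2$ is needed.** Take two states and $A\ge2$ actions, of which one stays and the others switch state. Then $q^*=0$. Testing $G$ on the function equal to $\pm1$ on the two states gives $\sigma_N\ge4(1-1/A)$. If $\eta>1/2$ and $A$ is large, the derivative $I-\eta G$ of the update has an eigenvalue below $-1$. In particular, for each $\beta<1$ the fixed point of Equation (2) can be linearly unstable.

**Two ladders.** Take two copies of a ladder with rungs $0,\dots,h$, so that $n=2(h+1)$. One action moves up a rung and two actions move down a rung. Moving down from rung $0$ leaves the state unchanged. Moving up from rung $h$ leads to rung $0$ of the other ladder.

Appendix A.4 shows that the optimal steady state gives each crossing between the ladders mass at most $2^{-h/2}$. This is the environment of Theorem 2. EVE's rate here is at least $1-6\cdot2^{-n/4}$, whereas Equation (6) contracts the dual error by a factor of at most $1-2/n^2$ for $\beta\ge1$.

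## 5 Related Work

The closest work is Adamczyk et al. (2026), who introduced Equation (2) and its combination with PPI. The dual function $\log\Psi$ is known. It appears for joint state-action entropy in Peters et al. (2010), and for general mixtures of state and action entropies in Grytskyy et al. (2023). The latter also propose an iteration that they report to converge in practice. Hazan et al. (2019) give guarantees for discounted occupancy measures, using mixtures of policies.

At $\beta=1$, Equation (2) is the ideal HOTS iteration of Tomlin (2003) for matrix balancing. Fercoq (2012, Theorems 3.6 and 3.9) proved its convergence, an asymptotic spectral rate, and the decrease of a potential. That case of Theorem 1(i) is essentially his. His rate argument uses order preservation, which Adamczyk et al. establish for deterministic dynamics and $\beta\ge1$. Our proof does not require it. Our descent step follows the pattern of iterative scaling (Collins et al., 2002). Measuring its progress in Hellinger distance follows Altschuler and Parrilo (2020), and the third-derivative argument is that of Bach (2010). Proposition 4 is a Bregman proximal-point argument in the manner of Chen and Teboulle (1993).

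For deterministic dynamics at $\beta=\infty$, minimizing $\Psi$ is again matrix balancing. Johnson et al. (2000) approached that problem through dominant eigenvalues of diagonally perturbed matrices. Cohen et al. (2017) gave a box-constrained Newton method, whose rate depends on the radius of a level set, and an interior-point method. For the related problem of matrix scaling, Dadush and Ramachandran (2024) obtain $O(n^3\log(n/\varepsilon))$ iterations independently of the matrix entries. We do not claim a better running time for matrix balancing. Theorem 3 contributes a closed-form update with a sharp, global contraction factor, together with its extension to every temperature and to stochastic dynamics. We know of no earlier result of this form. The constant $\cos(\pi/\ell)$ comes from the discrete Wirtinger inequality of Fan et al. (1955).

## 6 Discussion

EVE converges well beyond the setting in which it was proposed. Its speed is set by the optimal policy, which may contain severe bottlenecks even in a simple environment. Using the full stationary eigenvector makes the contraction factor insensitive to those bottlenecks. For deterministic dynamics, this turns an exponential worst case into a polynomial one.

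### 6.1 Limitations and Future Work

Both updates use the transition model, and our analysis assumes exact arithmetic. Equation (6) also computes a stationary distribution, which EVE avoids. At the endpoint $\eta=1/2$, Theorem 1 gives only the asymptotic rate.

For stochastic dynamics, $\tau$ can be exponentially large. Some dependence on the transition probabilities is unavoidable for Equation (6): with one action, it is an affine map with linear part $(I+P)/2$. We leave open whether another closed-form update has a rate that depends only on $n$ for all stochastic dynamics.

## References

- J. Adamczyk, A. Kamoski and R. V. Kulkarni (2026). Maximum entropy exploration without the rollouts. arXiv:2603.12325.
- J. M. Altschuler and P. A. Parrilo (2020). Near-linear convergence of the Random Osborne algorithm for matrix balancing. arXiv:2004.02837.
- A. Arriojas, J. Adamczyk, S. Tiomkin and R. V. Kulkarni (2023). Entropy regularized reinforcement learning using large deviation theory. *Physical Review Research* 5.
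- F. Bach (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4.
- G. Chen and M. Teboulle (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization* 3.
- M. B. Cohen, A. Madry, D. Tsipras and A. Vladu (2017). Matrix scaling and balancing via box constrained Newton's method and interior point methods. arXiv:1704.02310.
- M. Collins, R. E. Schapire and Y. Singer (2002). Logistic regression, AdaBoost and Bregman distances. *Machine Learning* 48.
- D. Dadush and A. Ramachandran (2024). Strongly polynomial frame scaling to high precision. arXiv:2402.04799.
- K. Fan, O. Taussky and J. Todd (1955). Discrete analogs of inequalities of Wirtinger. *Monatshefte für Mathematik* 59.
- O. Fercoq (2012). Convergence of Tomlin's HOTS algorithm. arXiv:1205.6727.
- D. Grytskyy, J. Ramírez-Ruiz and R. Moreno-Bote (2023). A general Markov decision process formalism for action-state entropy-regularized reward maximization. arXiv:2302.01098.
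- E. Hazan, S. Kakade, K. Singh and A. Van Soest (2019). Provably efficient maximum entropy exploration. *ICML*.
- T. Jaksch, R. Ortner and P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR* 11.
- C. R. Johnson, J. Pitkin and D. P. Stanford (2000). Line-sum symmetry via the DomEig algorithm. *Computational Optimization and Applications* 17.
- J. Peters, K. Mülling and Y. Altun (2010). Relative entropy policy search. *AAAI*.
- K. Rawlik, M. Toussaint and S. Vijayakumar (2012). On stochastic optimal control and reinforcement learning by approximate inference. *Robotics: Science and Systems*.
- J. A. Tomlin (2003). A new paradigm for ranking pages on the World Wide Web. *WWW*.

## A Proofs

### A.1 Derivation of Equation (4)

For deterministic dynamics and $u=e^{\beta q}$, we have $F_0u=e^{\beta PV_q}$. Hence

$$
w_q=(F_0u/u)^{1/\beta},\qquad F_q(i,j)=F_0(i,j)\,u_j/(F_0u)_i.
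$$

The numerator in (2) is therefore $w_q(j)u_j^{1/\beta}$, and the denominator is $(w_qF_q)_j/u_j$. So (2) reads $u\leftarrow u\,\big(w_q/(w_qF_q)\big)^{\beta/(1+\beta)}$. Applying $\beta^{-1}\log$ gives (4) with $\eta=1/(1+\beta)$.

### A.2 The Common Fixed Point

The first lemma is a standard property of the diameter (cf. Jaksch et al., 2010).

**Lemma 1.** *If $Pg-g\le C$ at every state-action pair, with $C\ge0$, then $\operatorname{sp}(g)\le CD$.*

*Proof.* Start at a minimizer of $g$ and follow a policy that reaches a maximizer in expected time at most $D$. The process $g(s_t)-Ct$ is a supermartingale with bounded increments. Optional stopping gives the claim. ∎

**Lemma 2.** *For all $d\in\mathcal D$, all $V$ and, when $\beta<\infty$, all $q$,*

$$
\log\Psi(V)-J(d)=D_{\rm KL}(\nu_d\|\hat\mu_V)+b^{-1}\,\mathbb E_d\log\frac{\pi_d}{\pi_V}, \tag{8}
$$

$$
\log\Phi(q)-J(d)=D_{\rm KL}(d\|\hat w_q)+\beta^{-1}\,\mathbb E_d\log\frac{\pi_d}{\pi_q}. \tag{9}
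$$

*The maximizer $d^*$ is unique, and $d_{\min}:=\min d^*\ge e^{-(D+1)L}$. The maps $\mathcal R$ and $\mathcal T$ have unique fixed points $V^*$ and $q^*=q_{V^*}$. Both have policy $\pi^*$, and $\Psi(V^*)=\Phi(q^*)=e^{J^*}$.*

*Proof.* Since $b^{-1}=1+\beta^{-1}$, the definitions give

$$
\log(\mu_V\pi_V)=PV-V-\beta^{-1}\log\frac{\pi_V}{\pi_0},\qquad
\log w_q=PV_q-V_q-\beta^{-1}\log\frac{\pi_q}{\pi_0}. \tag{10}
$$

Take expectations under $d$ and use $\mathbb E_d[Pg-g]=0$. Rearranging gives (8) and (9). All terms on their right-hand sides are nonnegative, so $\log\Psi\ge J^*$ and $\log\Phi\ge J^*$.

By (10), $PV-V\le\log\Psi(V)+\beta^{-1}\log(1/\pi_{\min})$. Lemma 1 then shows that the sublevel sets of $\Psi$ are compact modulo constants. Hence $\Psi$ has a minimizer $V^*$. Since $\nabla\Psi(V)=\mu_VP^{\pi_V}-\mu_V$, the distribution $d^*=\hat\mu_{V^*}\pi_{V^*}$ is stationary. By (8), it is the unique maximizer of $J$, and $\log\Psi(V^*)=J^*$.

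It follows that $PV^*-V^*\le L$, so $\operatorname{sp}(V^*)\le DL$. Equation (10) now gives $\log d^*\ge-DL-L$.

A vector $V$ is fixed by $\mathcal R$ exactly when $\hat\mu_V=\nu_{\pi_V}$. This holds for $V^*$. For any such $V$, (8) gives $J(d_{\pi_V})=\log\Psi(V)\ge J^*$. Hence $\pi_V=\pi^*$ and $\mu_V=\mu_{V^*}$. By (10), $g=V-V^*$ satisfies $Pg=g$, so it is constant by Lemma 1.

For finite $\beta$, the vector $q_V$ has value $V$, policy $\pi_V$ and weights $w_{q_V}=\mu_V\pi_V$. Thus $q^*=q_{V^*}$ is fixed by $\mathcal T$. Conversely, suppose $q$ is fixed. Then $w_qF_q$ is proportional to $w_q$ and has the same sum, so $\hat w_q=d_{\pi_q}$. As above, (9) gives $\pi_q=\pi^*$ and $w_q=w_{q^*}$. Therefore $g=q-q^*=V_q-V^*$ satisfies $Pg=g$ and is constant. ∎

### A.3 Convergence of EVE

We prove Theorem 1. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(d^*)$. For a given $q$, set

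$$
w=\hat w_q,\qquad z=wF_q,\qquad r=w/z,\qquad \delta^2=\sum(\sqrt w-\sqrt z)^2.
$$

**Descent.** Since $\beta\eta\le1$, Jensen's inequality gives

$$
V_{\mathcal Tq}-V_q=\beta^{-1}\log\sum_a\pi_q\,r^{\beta\eta}\le\eta\log\sum_a\pi_q\,r.
$$

Concavity of the logarithm then yields $P(V_{\mathcal Tq}-V_q)\le\eta\log F_qr$. Put $\alpha=\eta/(1-\eta)\in(0,1]$, and note that $\sum wF_qr=\sum zr=1$. The weighted AM–GM inequality gives

$$
\frac{\Phi(\mathcal Tq)}{\Phi(q)}\le\sum w\,(F_qr)^\eta(r^{-\alpha})^{1-\eta}\le\eta+(1-\eta)\sum w^{1-\alpha}z^\alpha. \tag{11}
$$

The function $t\mapsto\sum w^{1-t}z^t$ is convex. It equals $1$ at $t=0$ and $t=1$, and $1-\delta^2/2$ at $t=1/2$. Its value at $\alpha$ is thus at most $1-\min\{\alpha,1-\alpha\}\delta^2$. With $c=\min\{\eta,1-2\eta\}$, we obtain

$$
\Delta(\mathcal Tq)\le\Delta(q)-c\,\delta^2. \tag{12}
$$

For $\eta<1/2$, the decrease is strict unless $q$ is the fixed point.

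The same holds for $\eta=1/2$ under aperiodicity. If $\Phi(\mathcal Tq)=\Phi(q)$, equality in AM–GM forces $F_qr=1/r$. Evaluating at a maximizer and a minimizer of $r$ gives $r_{\max}r_{\min}=1$. Every successor of a maximizer is then a minimizer, and conversely. If $r$ were not constant, the chain would have even period. Hence $r=1$.

**Global convergence.** Let $L_0=L+\operatorname{sp}(q_0)$, and note that $\log\Phi(q_0)\le\log N+\operatorname{sp}(q_0)$. If $\Phi(q)\le\Phi(q_0)$, then

$$
PV_q-\log\Phi(q_0)\le q\le V_q+\beta^{-1}\log(1/\pi_{\min}).
$$

Thus $PV_q-V_q\le L_0$. Lemma 1 gives $\operatorname{sp}(V_q)\le DL_0$, and hence $\operatorname{sp}(q)\le(D+1)L_0$. This applies to $q^*$ and to every iterate, so

$$
\operatorname{sp}(q_k-q^*)\le R. \tag{13}
$$

The orbit therefore stays in a compact set modulo constants. Since $\Phi(q_k)$ converges, every limit point $\bar q$ satisfies $\Phi(\mathcal T\bar q)=\Phi(\bar q)$. Strict descent forces $\bar q=q^*$, so $q_k\to q^*$.

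**Exact rate.** At $q^*$, the derivative of $\log w$ in direction $\xi$ is $(F-I)\xi$. Since $z(s',a')=\pi_q(a'|s')\sum_{s,a}w(s,a)p(s'|s,a)$, the derivative of $\log z$ is $\beta(I-\Pi)\xi+F^\dagger(F-I)\xi$. Hence $\mathcal T$ has derivative $I-\eta G$ at $q^*$.

Let $\|\xi\|=1$ and $t=\|\Pi\xi\|$. The operator $\Pi$ is an orthogonal projection and $F=F\Pi$ is a contraction. So $\|F\xi\|\le t$, and

$$
\eta\langle\xi,G\xi\rangle\le\tfrac12(1+t)^2+(1-t^2)=2-\tfrac12(1-t)^2.
$$

The value $2$ requires $t=1$, $\eta=1/2$ and $F\xi=-\xi$, which aperiodicity excludes. Thus $\rho<1$.

Let $\xi_k=q_k-q^*$, centered under $d^*$. Then $\xi_{k+1}=(I-\eta G)\xi_k+O(\|\xi_k\|^2)$, which proves the upper bound in (i).

For equality, we may assume $\rho>0$. Choose $\bar\rho\in(\rho,\sqrt\rho)$ and a unit eigenvector $v$ of $I-\eta G$ whose eigenvalue has modulus $\rho$. If $\xi_0=\epsilon v$ with $\epsilon>0$ small, induction gives $\|\xi_k\|\le\epsilon\bar\rho^k$. Consequently

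$$
\rho^{-k}|\langle v,\xi_k\rangle|\ge\epsilon-O(\epsilon^2)\sum_{j\ge0}(\bar\rho^2/\rho)^j\ge\epsilon/2.
$$

This proves (i).

**Quadratic growth.** Let $q$ be an iterate and let $\xi=q-q^*$ be centered under $d^*$. By (13), $\operatorname{sp}(\xi)\le R$ and $\|\xi\|_\infty\le R$. Put $\phi(t)=\log\Phi(q^*+t\xi)$ and $g(t)=\log w_{q^*+t\xi}$. Differentiating (3) gives, entrywise,

$$
|g'|\le R,\qquad g''=\beta P\big(\operatorname{Var}_{\pi_{q^*+t\xi}}\xi\big)\ge0,\qquad |g'''|\le\beta R\,g''.
$$

With moments taken under $\hat w_{q^*+t\xi}$,

$$
\phi''=\operatorname{Var}g'+\mathbb Eg'',\qquad
\phi'''=\mathbb E(g'-\mathbb Eg')^3+3\operatorname{Cov}(g',g'')+\mathbb Eg'''.
$$

Since $|g'-\mathbb Eg'|\le2R$, we have $|\phi'''|\le M\phi''$ with $M=(6+\beta)R$. Also $\phi'(0)=0$ and $\phi''(0)=\langle\xi,G\xi\rangle\ge\sigma_2\|\xi\|^2$. Therefore

$$
\Delta(q)\ge\phi''(0)\int_0^1(1-t)e^{-Mt}\,dt\ge\frac{\phi''(0)}{2+M}\ge\frac{\sigma_2\|\xi\|^2}{(8+\beta)R}. \tag{14}
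$$

The middle inequality is equivalent to $e^{-M}\ge(2-M)/(2+M)$, and the last uses $R\ge1$. Since $\operatorname{sp}(\xi)^2\le2\|\xi\|^2/d_{\min}$, (14) gives the bound on $d_H$ in (ii).

**Global rates.** Write $\Delta=\Delta(q)$. By convexity,

$$
\Delta\le\phi'(1)=\sum(z-w)\xi\le\tfrac R2\|z-w\|_1\le R\delta.
$$

By (12), $1/\Delta$ increases by at least $c/R^2$ at each step, as long as $\Delta>0$. This gives the bound $R^2/(ck)$.

For the linear rate, (9) gives $\sum(\sqrt w-\sqrt{d^*})^2\le D_{\rm KL}(d^*\|w)\le\Delta$. The triangle inequality and (14) then yield

$$
\Big(\sum w\xi^2\Big)^{1/2}\le\|\xi\|+R\sqrt\Delta\le B\sqrt\Delta,\qquad B=R+\sqrt{(8+\beta)R/\sigma_2}.
$$

Now write $z-w=(\sqrt z-\sqrt w)^2+2\sqrt w(\sqrt z-\sqrt w)$. By Cauchy–Schwarz,

$$
\Delta\le\sum(z-w)\xi\le R\delta^2+2B\delta\sqrt\Delta\le(R+2B^2)\delta^2+\Delta/2.
$$

Hence $\Delta\le(2R+4B^2)\delta^2\le K\delta^2$. Substituting into (12) proves (ii).

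**The gap.** Let $\xi$ be a unit eigenvector for $\sigma_2$, and put $\theta=\sqrt{\sigma_2/d_{\min}}$. Entrywise, $|(I-F)\xi|\le\theta$ and $|(I-\Pi)\xi|\le\theta/\sqrt\beta$. So $g=\Pi\xi$ satisfies $Pg-g\le(1+\beta^{-1/2})\theta$. As $\xi$ has variance one, Lemma 1 gives

$$
2\le\operatorname{sp}(\xi)\le(D+2)(1+\beta^{-1/2})\theta.
$$

Squaring and using $(1+\beta^{-1/2})^2\le2/b$ proves (iii). ∎

### A.4 The Exponential Lower Bound

We prove Theorem 2 using the two ladders of Section 4. By uniqueness, $d^*$ is invariant under exchanging the ladders and under exchanging the two down actions. At rung $i$ of either ladder, let $x_i$ be the mass of the up action, $y_i$ the mass of each down action, and $\nu_i$ the mass of the state.

Flow balance for the rungs $\{0,\dots,i\}$ of one ladder gives $x_i=x_h+2y_{i+1}$ for $i<h$. In particular, $y_{i+1}\le x_i/2$.

For a transition from $(s,a)$ to $s'$, Equation (10) reads

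$$
b\big(V^*(s')-V^*(s)\big)=\log d^*(s,a)-(1-b)\log\nu^*(s)+C,
$$

where $C=b(J^*+\beta^{-1}\log3)\ge0$. The right-hand side sums to zero along every closed walk. Apply this to the walk that climbs both ladders, and to the walk that climbs one ladder and descends it again. Subtracting the two identities gives

$$
2\log x_h=\sum_{i<h}\log\frac{y_{i+1}}{x_i}+(1-b)\log(\nu_0\nu_h)-2C\le-h\log2.
$$

Let $\chi$ equal $1$ on one ladder and $-1$ on the other. It has mean zero and norm one, and $\Pi\chi=\chi$. The function $(I-F)\chi$ equals $\pm2$ on the two crossing pairs and vanishes elsewhere. Therefore

$$
\sigma_2\le\langle\chi,G\chi\rangle=8x_h\le8\cdot2^{-h/2}.
$$

Since $\eta\le1/2$ and $h=n/2-1$, we get $\rho\ge1-\eta\sigma_2\ge1-6\cdot2^{-n/4}$.

Finally, $\mathcal T^k$ has derivative $(I-\eta G)^k$ at $q^*$. Letting $q_0\to q^*$ along an eigenvector that attains $\rho$ shows that its Lipschitz constant is at least $\rho^k$. ∎

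### A.5 Convergence of the Full Eigenvector Update

For $d\in\mathcal D$ and $f\in\mathbb R^{\mathcal S}$, define the Dirichlet form

$$
\mathcal E_d(f)=\frac12\sum_{s,a,s'}d(s,a)p(s'|s,a)\big(f(s')-f(s)\big)^2=\mathbb E_d[f^2]-\mathbb E_d[f\,Pf].
$$

It is linear in $d$. Call $d\in\mathcal D$ *elementary* if it is the stationary distribution of a deterministic policy on one recurrent class. For deterministic dynamics, these are the uniform distributions on simple cycles.

**Lemma 3.** *Every $d\in\mathcal D$ is a convex combination of elementary distributions.*

*Proof.* This is the usual flow decomposition. In each state with $\nu_d(s)>0$, choose an action with $d(s,a)>0$. By stationarity, the support of $\nu_d$ is closed under this policy, so it contains a recurrent class. Subtract the largest multiple of the corresponding elementary distribution that leaves $d$ nonnegative. The remainder is a stationary measure with smaller support. Repeat until it vanishes. ∎

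**Lemma 4.** *If $d$ is elementary and $f>0$, then*

$$
\mathbb E_d[f^2]-\exp\big(2\,\mathbb E_d\log f\big)\le\mathcal E_d(f)/\lambda.
$$

*Proof.* Work on the recurrent class of $d$. Let $\bar f=\mathbb E_df$. Choose a state $s_0$ maximizing $|f-\bar f|$, and call the maximum $\omega$. We claim that

$$
\exp(2\,\mathbb E_d\log f)\ge\bar f^2-\omega^2.
$$

This is clear if $\omega=0$ or $\omega\ge\bar f$. Otherwise, the logarithm lies above its chord on $[\bar f-\omega,\bar f+\omega]$. Taking expectations gives $\mathbb E_d\log f\ge\frac12\log(\bar f-\omega)+\frac12\log(\bar f+\omega)$, as claimed.

The left-hand side of the lemma is therefore at most $\operatorname{Var}_df+\omega^2=\mathbb E_d[g^2]$, where $g=f-f(s_0)$. Since $\mathcal E_d(g)=\mathcal E_d(f)$, it remains to show that

$$
\lambda\,\mathbb E_d[g^2]\le\mathcal E_d(g)\qquad\text{whenever } g(s_0)=0.
$$

This is trivial if the class has one state.

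For deterministic dynamics, the class is a cycle of length $k$ with $2\le k\le\ell$. Number its states so that $g_0=g_k=0$. The adjacency matrix of a path on $k-1$ vertices has largest eigenvalue $2\cos(\pi/k)$. Hence $\sum g_ig_{i+1}\le\cos(\pi/k)\sum g_i^2$, and so $\mathcal E_d(g)\ge(1-\cos(\pi/\ell))\,\mathbb E_d[g^2]$.

For stochastic dynamics, let $t(s)\in[0,\tau]$ be the expected hitting time of $s_0$, and let $(s,s')$ be a stationary transition. We have $\mathbb E[t(s)-t(s')\mid s]=1$ for $s\ne s_0$. Stationarity and Cauchy–Schwarz give

$$
\begin{aligned}
\mathbb E_d[g^2]&=\mathbb E\big[g(s)^2(t(s)-t(s'))\big]\\
&=\mathbb E\big[(g(s')^2-g(s)^2)(t(s')-\tau/2)\big]
\le\tau\sqrt{2\mathcal E_d(g)}\,\sqrt{\mathbb E_d[g^2]}.
\end{aligned}
$$

Thus $\mathbb E_d[g^2]\le2\tau^2\mathcal E_d(g)$. ∎

We now prove Theorem 3. The assertions about the fixed point are in Lemma 2.

**Progress in one step.** Fix $V$. Put $d=d_{\pi_V}$ and $f=\sqrt{\mu_V/\nu_{\pi_V}}$, so that $\Psi(V)=\mathbb E_d[f^2]$ and $\mathcal RV=V+\log f$. For every $g\in\mathbb R^{\mathcal S}$, Equation (5) gives

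$$
\mu_{V+g}=\mu_V\,Z_g^{1/b},\qquad Z_g(s)=\sum_a\pi_V(a|s)\,e^{b(Pg-g)(s,a)}.
$$

Take $g=\log f$. Since $b\le1$, two applications of Jensen's inequality give

$$
Z_g^{1/b}\le\sum_a\pi_V\,e^{Pg-g}\le\sum_a\pi_V\,\frac{Pf}{f}.
$$

Therefore

$$
\Psi(\mathcal RV)\le\mathbb E_d[f\,Pf]=\Psi(V)-\mathcal E_d(f). \tag{15}
$$

**Remaining error.** Next take $g=V^*-V$. Bernoulli's inequality $Z^{1/b}\ge1+(Z-1)/b$ gives

$$
b\big(\Psi(V)-\Psi^*\big)\le\mathbb E_d[f^2]-\mathbb E_d\big[f^2e^{b(Pg-g)}\big].
$$

Write $d=\sum_j\alpha_jd_j$ as in Lemma 3. Each $d_j$ is stationary, so $\mathbb E_{d_j}[Pg-g]=0$. By Jensen's inequality,

$$
\mathbb E_{d_j}\big[f^2e^{b(Pg-g)}\big]\ge\exp\big(2\,\mathbb E_{d_j}\log f\big).
$$

Lemma 4 now yields

$$
b\big(\Psi(V)-\Psi^*\big)\le\frac1\lambda\sum_j\alpha_j\mathcal E_{d_j}(f)=\frac{\mathcal E_d(f)}\lambda. \tag{16}
$$

Combining (15) and (16) proves (i).

**Accuracy of the policy.** Hölder's inequality gives $\Psi(0)\le N\le e^L$, and $\Psi^*\ge1$. For $V$ as in (ii), part (i) and Lemma 2 therefore give

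$$
\Delta:=\log\Psi(V)-J^*\le e^{L-b\lambda k}\le d_{\min}\varepsilon^2/3.
$$

With $\psi(t)=e^t-1-t\ge0$, Equation (8) at $d=d^*$ becomes

$$
\Delta=\sum_s\nu^*\,\psi\Big(\log\frac{\hat\mu_V}{\nu^*}\Big)+\frac1b\sum_{s,a}d^*\,\psi\Big(\log\frac{\pi_V}{\pi^*}\Big).
$$

We have $\psi(t)\ge t^2/3$ for $|t|\le1$, and $\psi(t)>1/3$ otherwise. Hence, entrywise,

$$
\Big|\log\frac{\hat\mu_V}{\nu^*}\Big|\le\varepsilon,\qquad \Big|\log\frac{\pi_V}{\pi^*}\Big|\le\sqrt b\,\varepsilon. \tag{17}
$$

This proves the first claim in (ii).

By the Markov chain tree theorem, $\nu_\pi(s)$ is proportional to a homogeneous polynomial of degree $n-1$ in the entries of $P^\pi$, with nonnegative coefficients. So (17) implies $|\log(\nu_{\pi_V}/\nu^*)|\le2(n-1)\varepsilon$. If two distributions have log-ratio in $[-t,t]$, their KL divergence is at most $t^2/2$, by Hoeffding's lemma applied to the log-ratio. Equation (8) at $V^*$ and $d_{\pi_V}$ now gives

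$$
J^*-J(d_{\pi_V})\le2(n-1)^2\varepsilon^2+\varepsilon^2/2\le2n^2\varepsilon^2.
$$

**Projective distance.** By (10) and (17), $g=V-V^*$ satisfies

$$
Pg-g=\Delta+\log\frac{\hat\mu_V}{\nu^*}+\frac1b\log\frac{\pi_V}{\pi^*}\le\frac{3\varepsilon}{\sqrt b}.
$$

For finite $\beta$, we have $\beta(q_V-q^*)=\beta g+\log(\pi_V/\pi^*)$. Lemma 1 and the inequality $\beta/\sqrt b\le1+\beta$ give

$$
d_H(e^{\beta q_V},u^*)\le\frac{3\beta D\varepsilon}{\sqrt b}+2\varepsilon\le5(1+\beta)D\varepsilon.
$$

This completes (ii).

**Sharpness.** On the $n$-cycle with one action, $\mu_V(s)=e^{V(s+1)-V(s)}$ for every $\beta$. This can be any positive vector whose entries have product one. Moreover,

$$
\Psi^*=n,\qquad \mu_{\mathcal RV}(s)=\sqrt{\mu_V(s)\,\mu_V(s+1)}.
$$

Part (i) at $\beta=\infty$ shows that the factor $\cos(\pi/n)$ is valid. For the converse, take $\mu_V(s)=t\sin^2(\pi s/n)$ for $1\le s<n$, and choose $\mu_V(0)$ to make the product one. As $t\to\infty$,

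$$
\frac{\Psi(\mathcal RV)-n}{\Psi(V)-n}\longrightarrow\frac{\sum_s\sin(\pi s/n)\sin(\pi(s+1)/n)}{\sum_s\sin^2(\pi s/n)}=\cos\frac\pi n.
$$

This proves (iii). ∎

### A.6 Convergence of Posterior Policy Iteration

Let $d^\circ=\nu^\circ\pi^\circ$ maximize $\mathbb H$ over $\mathcal D$, and put $E_k=\mathbb E_{d^\circ}\log(\pi^\circ/\pi_k)\ge0$. Consider problem (1) with prior $\pi_k$. Its optimal value is at most $\mathbb H(d_{\pi_{k+1}})$, and its value at $d^\circ$ is $\mathbb H^*-E_k/\beta$. By (8) at the dual minimizer, the optimal value exceeds the value at $d^\circ$ by at least $E_{k+1}/b$. Multiplying by $\beta$ gives

$$
\beta\big(\mathbb H^*-\mathbb H(d_{\pi_{k+1}})\big)+(1+\beta)E_{k+1}\le E_k.
$$

Both terms on the left are nonnegative. Hence $E_k\le(1+\beta)^{-k}E_0$ and $\mathbb H^*-\mathbb H(d_{\pi_{k+1}})\le E_k/\beta$. Since $E_0\le\log(1/\pi_{\min})$, Proposition 4 follows. ∎
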